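# The Error Floor of Joint Channel-and-Data Estimation with One-Bit ADCs

Claude

*Autonomous unpublished manuscript*

**Abstract**—A receiver with one-bit analog-to-digital converters (ADCs) makes errors even in the absence of noise. This paper determines the order of this error floor under Bayes-optimal joint channel-and-data (JCD) estimation. We consider a Rayleigh block-fading uplink with $N$ antennas, block length $T$, Gaussian data, a fixed number $K$ of users, and a fixed number $T_1$ of generic pilots. Errors are measured on the direction of the data vector, because its norm is unobservable. Up to constants depending on $K$ and the pilots, the mean-square error (MSE) is $1/N^2+1/(NT)$ if $T_1>K\ge2$. Revealing all the other data vectors would not improve this order. The MSE is $1/N^2+1/(N+T)$ if $T_1=K$ or $K=1\le T_1$, and it does not vanish if $T_1<K$. For $T$ proportional to $N$, one extra pilot or one extra user can therefore lower the floor from $1/N$ to $1/N^2$. The order of the channel MSE is also obtained.

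## I. Introduction

One-bit ADCs make large antenna arrays inexpensive, but they make the channel hard to learn, and pilot-only receivers need long training sequences [2]. Wen, Jin, Wong, Wang and Wu [1] proposed to overcome this by JCD estimation. They evaluated the Bayes-optimal estimator by the replica method, with the numbers of users, antennas, pilots and data symbols growing in proportion.

When the channel is known and there is no noise, $N$ one-bit measurements locate a direction with squared error of order $1/N^2$, rather than the usual $1/N$ (see [3], [4]). This fast rate depends on knowing exactly where the decision boundaries lie. We ask *whether it survives when the boundaries must be learned from unknown data, and how many pilots are then needed.*

Several related problems have been studied. Cramér–Rao bounds are available for unquantized semi-blind estimation [5]. The capacity of the noncoherent one-bit channel with many antennas was analyzed in [6] for $T\le K$. The guarantees for one-bit matrix completion in [7] require noise before the quantizer. The closest work concerns the recovery of points from noiseless binary relations. In dense random geometric graphs on $n$ points, spectral methods recover the latent distances [8], and counting neighbors in lunes and lenses gives squared error $O(\log n/n)$ on a domain of unit size [9]. For ordinal unfolding with two unknown point sets, [10] proves consistency and leaves rates open. We are not aware of a published sharp rate for recovering both factors of a matrix product from its signs.

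In this paper, we determine the noise-free MSE up to constant factors, for all $N$ and $T$, when the data are Gaussian and the users and generic pilots are fixed. With at least two users, $K+1$ pilots make unknown data as useful as training, in order of magnitude. With $K$ pilots, or with a single user, they are far less useful. The upper bound comes from a receiver that counts the antennas falling in small simplices cut out by the data vectors. The replica method is not used.

## II. System Model

We take the model of [1] with one-bit ADCs and no noise:

$$\widetilde{\mathbf Y}=\mathsf Q_c\big(\mathbf H\mathbf X/\sqrt K\big),\qquad \mathbf X=[\mathbf X_1\ \mathbf X_2].$$

Here $\mathsf Q_c$ returns the signs of the real and imaginary parts of each entry. The channel $\mathbf H\in\mathbb C^{N\times K}$ and the data $\mathbf X_2\in\mathbb C^{K\times T_2}$ have independent $\mathcal N_{\mathbb C}(0,1)$ entries. The pilot matrix $\mathbf X_1\in\mathbb C^{K\times T_1}$ is fixed and known, and $T=T_1+T_2$ with $T_2\ge1$.

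Identify $\mathbb C^K$ with $\mathbb R^d$, where $d=2K$ and $\langle u,v\rangle=\mathrm{Re}(u^\dagger v)$. Let $\mathbb S$ be the unit sphere with its uniform probability measure. Let $h_n$ and $x_t$ be the columns of $\mathbf H^\dagger$ and $\mathbf X$, normalized to lie on $\mathbb S$. The receiver observes exactly the signs of

$$\langle h_n,x_t\rangle\quad\text{and}\quad\langle h_n,\mathsf jx_t\rangle .$$

The channel and data directions are independent and uniform on $\mathbb S$.

We call the pilots *generic* if any $\min(d,2T_1)$ of the real vectors $x_t,\mathsf jx_t$ with $t\le T_1$ are linearly independent. Gaussian pilots are almost surely generic.

Positive constants $c,C$ depend only on $K$ and $\mathbf X_1$ and may change between occurrences. We write $a\asymp b$ when $cb\le a\le Cb$.

## III. JCD Estimation

The Bayes-optimal JCD estimator is the posterior mean, and its errors are

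$$\mathsf{mse}_X=\mathsf E\big\|x_T-\mathsf E[x_T|\widetilde{\mathbf Y}]\big\|^2,\qquad \mathsf{mse}_H=\mathsf E\big\|h_1-\mathsf E[h_1|\widetilde{\mathbf Y}]\big\|^2 .$$

For fixed dimensions, these are the limits of the corresponding errors with noise as the noise variance tends to zero, since the probability that any sign changes tends to zero.

We bound these errors with a receiver based on the following observation. For $z=(z_1,\dots,z_d)\in\mathbb S^d$, let $D(z)$ be the determinant and $\mathrm{cof}(z)$ the cofactor matrix. Let $p(z)$ be the probability that a uniform $h$ satisfies $\langle h,z_i\rangle>0$ for all $i$. If $D\ne0$, we may take $h$ Gaussian and substitute $h=|D|\,z^{-\mathsf T}u$ to get

$$p(z)=\kappa(z)|D(z)|^{d-1},\qquad \kappa(z)=(2\pi)^{-d/2}\int_{\mathbb R_+^d}e^{-\|\mathrm{cof}(z)u\|^2/2}\,\mathrm du. \tag{1}$$

The receiver can estimate $p(z)$ by counting antennas, without knowing the channel.

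Informally, take $m$ data vectors and consider the well-shaped tuples with $D\approx1/m$ that cut out a small spherical simplex. A given vector belongs to about $m^{d-2}$ such tuples, whose simplices contain about $N/m$ antennas in total. An average of their determinants is thus measured to accuracy $m^{-1}\sqrt{m/N}=1/\sqrt{Nm}$. For $K\ge2$, these measurements fix the data up to a linear map, which the pilots then determine. Appendix A makes this precise.

## IV. Performance Analysis

**Proposition 1.** *Fix $K$ and a generic pilot matrix in the noise-free model of Section II. For all $N\ge1$ and $T>T_1$,*

$$\mathsf{mse}_X\asymp\begin{cases}1,&T_1<K,\\[2pt] \dfrac1{N^2}+\dfrac1{N+T},&T_1=K\ \text{ or }\ K=1\le T_1,\\[8pt] \dfrac1{N^2}+\dfrac1{NT},&T_1>K\ge2.\end{cases} \tag{2}$$

*In every case, $\mathsf{mse}_H\asymp\mathsf{mse}_X+1/T^2$.*

*Moreover, if $K\ge2$, the data MSE is at least $c\,(1/N^2+1/(NT))$ even when $x_1,\dots,x_{T-1}$ are revealed to the receiver.*

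*Proof:* The upper bounds are proved in Appendices A and B, and the lower bounds in Appendix C. ∎

With $K+1$ pilots and $K\ge2$, JCD estimation attains the known-channel order $1/N^2$ exactly when $T$ is at least of order $N$. With $K$ pilots, it needs $T$ of order $N^2$. The last assertion, applied with $T_1=0$, shows that a pilot-only receiver needs order $N$ Gaussian pilots to reach the same accuracy.

The two slow cases have a common cause: the channel and data can be deformed without changing any output. If $T_1=K\ge2$, the deformation stretches one pilot direction relative to the others. If $K=1$, it is a reparametrization of the phase circle, which no finite set of pilots can exclude. Only the prior detects such deformations, and it does so at the slow rate. In particular, with three pilots and $T\asymp N$, the floor is $1/N$ for one user and $1/N^2$ for two.

It is instructive to compare (2) with [1, Proposition 1]. For one-bit ADCs, Gaussian data and no noise, the small-error solution of those equations satisfies

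$$\mathsf{mse}_X\asymp\sqrt V/\alpha,\qquad \mathsf{mse}_H\asymp\sqrt V/\beta,\qquad V=\mathsf{mse}_X+\mathsf{mse}_H,$$

where $\alpha=N/K$ and $\beta=T/K$ are large and $T_1/K$ is fixed. This gives $\mathsf{mse}_X\asymp\alpha^{-2}+(\alpha\beta)^{-1}$, which has the form of the third line of (2), whatever the pilot ratio. The comparison is only formal, since [1] lets $K\to\infty$ and our constants depend on $K$.

## V. Conclusion

We have determined the order of the one-bit error floor of JCD estimation for Gaussian data, with fixed users and generic pilots. Unknown data are as useful as training, up to a constant factor, once there are at least two users and more pilots than users. The leading constants, their growth with $K$, and the effect of positive noise are not addressed here.

## Appendix A: Upper Bound for $T_1>K\ge2$

An *$(N,M)$-estimator* sees the outputs of $N$ antennas for the pilots, for $M$ uniform *helper* columns, and for a *target* column $x$. All guarantees below hold for every fixed $x\in\mathbb S$. Proposition 1 corresponds to $M=T_2-1$.

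In this appendix $d\ge4$. From the pilots we use only $d+1$ real unit vectors $w_0,\dots,w_d$, any $d$ of which are independent. We call them *references*. From the other columns we use only the real-part outputs. The constants are uniform over compact sets of such references.

### A. Preliminaries

The signs of $\langle h,x\rangle$ and $\langle h,w_i\rangle$ differ with probability $\arccos\langle x,w_i\rangle/\pi$. Counting disagreements therefore estimates each $\langle x,w_i\rangle$ with MSE at most $C/N$. This *pilot-only estimator* recovers $x$ with MSE at most $C/N$ whenever the real pilot vectors span $\mathbb R^d$, including when $d=2$.

The next lemma combines the median trick [11] with Lepski's method [12].

**Lemma 1.** *Suppose that for every integer $\ell\ge1$ some $(\lfloor N/\ell\rfloor,\lfloor M/\ell\rfloor)$-estimator has error at most $\ell\epsilon$ with probability at least $3/4$. Then some $(N,M)$-estimator with values in $\mathbb S$ satisfies $\mathsf E\|\hat x-x\|^q\le C_q\epsilon^q$ for all $q\ge1$, where $C_q$ depends only on $q$.*

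*Proof:* For each $\ell$, run the given estimator on $\ell$ disjoint groups of antennas and helpers. The results are independent. By Hoeffding's inequality, more than half are within $\ell\epsilon$ of $x$, except with probability $e^{-\ell/8}$. Choose a result $\hat x_\ell$ within $2\ell\epsilon$ of more than half of the results, or any result if there is none. On the preceding event, its error is at most $3\ell\epsilon$.

Take the least $\ell_0$ for which the closed balls with centers $\hat x_\ell$ and radii $3\ell\epsilon$, $\ell\ge\ell_0$, have a common point on $\mathbb S$. Output such a point. If the events above hold for all indices at least $\ell$, the error is at most $6\ell\epsilon$. This fails with probability at most $9e^{-\ell/8}$. ∎

A constant guess meets the hypothesis whenever $\ell\epsilon\ge2$. The lemma also applies when the target is an antenna.

### B. Rigidity

Let $\Sigma_0\subset\mathbb S^d$ be the set of regular simplices inscribed in an equator of $\mathbb S$. On $\Sigma_0$, all columns of $\mathrm{cof}(z)$ equal the same nonzero normal vector. Hence $\Sigma_0$ has a neighborhood $U$ in which every $z$ admits a unit vector $n$ such that $\lambda=\mathrm{cof}(z)^{\mathsf T}n$ satisfies

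$$\lambda_i\ge c\ \text{ for all } i,\qquad \sum_i\lambda_iz_i=D(z)\,n. \tag{3}$$

It follows that $\|\mathrm{cof}(z)u\|\ge c\|u\|$ for $u\in\mathbb R_+^d$. Thus $\kappa$ is smooth and positive on $U$. Formula (1) holds throughout $U$, since (3) gives $p=0$ when $D=0$.

Fix a smooth $\zeta\ge0$ with compact support in $U$, positive on $\Sigma_0$, and invariant under orthogonal maps and permutations of the $z_i$. Fix a smooth probability density $\omega$ supported in $[1,2]$. With $\nabla_i$ the gradient on the $i$th sphere, put

$$W(z)=m\,\omega(mD(z))\,\zeta(z)\,\nabla_1D(z),\qquad V(z)=\frac{W(z)}{(d-1)\kappa(z)D(z)^{d-2}},$$

where $V=0$ when $W=0$. Then $\|W\|\le Cm$, $\|V\|\le Cm^{d-1}$, and $W$ is $Cm^2$-Lipschitz.

The determinant is linear in each $z_i$, with a coefficient of norm at least $c$ on $U$. Integrating over one free vector shows that, for uniform $z$, the limits

$$P(y)=\lim_{m\to\infty}\mathsf E[W\nabla_1D^{\mathsf T}\mid z_1=y],$$

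$$k(y,x)=-(d-1)\lim_{m\to\infty}\mathsf E[W\nabla_iD^{\mathsf T}\mid z_1=y,\ z_i=x]\qquad(i\ge2)$$

exist, are smooth, and are approached with uniform error $O(1/m)$.

These limits are integrals against the surface measure $\delta(D)\,\mathrm dz$, which is invariant under orthogonal maps and permutations. Therefore $k$ does not depend on $i$, $k(y,x)^{\mathsf T}=k(x,y)$, and $P(y)$ is a fixed positive multiple of $I-yy^{\mathsf T}$. We scale $\zeta$ so that the multiple is one. Let $\mathcal K$ be the compact self-adjoint operator on $L^2(\mathbb S;\mathbb R^d)$ with kernel $k$.

**Lemma 2.** *There are smooth matrix-valued functions $G,F_0,\dots,F_d$ such that, for all $x,a\in\mathbb S$,*

$$k(x,a)-G(x,a)+\int G(x,y)k(y,a)\,\mathrm dy-\sum_iF_i(x)k(w_i,a)=0. \tag{4}$$

*Proof:* We first show that a solution of $\mathcal Kv=v$ vanishing at the references is zero. Any solution is smooth and tangent to $\mathbb S$, and

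$$\int\zeta\Big(\sum_i\langle\nabla_iD,v(z_i)\rangle\Big)^2\delta(D)\,\mathrm dz=d\,\langle v,v-\mathcal Kv\rangle=0 .$$

At a singular $z\in U$ we have $\nabla_iD=\lambda_in$, where $n$ is the unit normal to the $z_i$ and $\sum_i\lambda_iz_i=0$ with all $\lambda_i>0$. Hence $\sum_i\lambda_i\langle n,v(z_i)\rangle=0$ at all singular $z$ near $\Sigma_0$.

Complete any point $z_1\in\mathbb S\cap n^\perp$ to a regular simplex in $n^\perp$, and vary $z_1$ alone. The last identity shows that $\langle n,v(\cdot)\rangle$ agrees locally with a linear function on $\mathbb S\cap n^\perp$. This sphere is connected, so it agrees with one linear function throughout. In particular, $v$ is odd.

We now use the classical description of infinitesimal projective maps. Extend $v$ homogeneously with degree one, write $v=(v',v_d)$, and set

$$f(u)=v'(u,1)-v_d(u,1)u,\qquad u\in\mathbb R^{d-1}.$$

For $\xi\perp e$, the vector $n=(\xi,-\langle\xi,u\rangle)$ is orthogonal to the line $s\mapsto(u+se,1)$. On that line, $\langle n,v\rangle=\langle\xi,f(u+se)\rangle$ is affine in $s$. So $\partial_e^2f(u)$ is parallel to $e$ for every $e$. Being quadratic in $e$, it equals $2\langle\phi(u),e\rangle e$ for some vector $\phi(u)$. Equivalently,

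$$\partial_i\partial_lf_j=\delta_{ij}\phi_l+\delta_{lj}\phi_i .$$

Given $i$ and $l$, choose $j\notin\{i,l\}$, which is possible because $d-1\ge3$. Then $\partial_l\phi_i=\partial_j(\partial_i\partial_lf_j)=0$. Hence $f(u)=f_0+Bu+\langle\phi,u\rangle u$ with constant coefficients.

The linear map $\Lambda(u,s)=(Bu+sf_0,-\langle\phi,u\rangle)$ produces the same $f$. Thus $v(x)=(I-xx^{\mathsf T})\Lambda x$ on the upper hemisphere, and on all of $\mathbb S$ by oddness and continuity. If $v$ vanishes at the references, $\Lambda$ has $d+1$ eigenvectors of which any $d$ are independent. Then $\Lambda$ is scalar and $v=0$.

Let $\Pi$ be the orthogonal projector onto the finite-dimensional space $\ker(I-\mathcal K)$. Evaluation at the references is injective on this space. So there are smooth $F_i$, depending continuously on the references, with $\Pi(x,a)=\sum_iF_i(x)\Pi(w_i,a)$.

Let $R$ be the bounded pseudo-inverse of $I-\mathcal K$. The operator $\Gamma=R-I=\mathcal K-2\Pi+\mathcal KR\mathcal K$ has a smooth kernel, and $\mathcal K-\Gamma+\Gamma\mathcal K=\Pi$. Identity (4) follows with $G(x,y)=\Gamma(x,y)-\sum_iF_i(x)\Gamma(w_i,y)$. ∎

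### C. One Correction Step

Let $a_1,\dots,a_m$ be uniform columns, called *anchors*, with $m\ge2d$. Suppose that the target and the anchors have preliminary estimates $\hat y=y+b_y\in\mathbb S$ satisfying

$$\mathsf E[\|b_y\|^q\mid a_1,\dots,a_m]\le C_q\epsilon^q\ \ (q\ge1),\qquad m\epsilon\le1, \tag{5}$$

with $C_q$ as in Lemma 1. For a reference, set $b_y=0$. Take $N'$ new antennas, independent of these quantities.

Let $y$ be the target, an anchor or a reference. Let $J$ range over the ordered $(d-1)$-tuples of distinct anchors other than $y$. Write $z_J=(y,J)$, and let $\hat z_J$ be its estimate. Let $\hat p_J$ be the fraction of new antennas whose $d$ signs on $z_J$ are all positive. Define

$$S(y)=\operatorname*{avg}_J\,V(\hat z_J)\big(p(\hat z_J)-\hat p_J\big),\qquad \bar S(y)=b_y-\frac1m\sum_jk(y,a_j)b_{a_j}.$$

The receiver can compute $S(y)$.

**Lemma 3.** *Under (5), $\mathsf E\|S(y)-\bar S(y)\|\le C\mathcal E$, where*

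$$\mathcal E=(N'm)^{-1/2}+\epsilon m^{-1/2}+m\epsilon^2 .$$

*Proof:* Let $\eta_J$ be the largest preliminary error in the tuple $z_J$, and let $\tau_J=m\eta_J$. By (5), all moments of $\tau_J$ given the anchors are bounded. We estimate three errors in turn.

*1) Counting error.* Given the columns and their estimates, the variance of $S(y)$ is at most $C\,\mathsf E_h[\nu(h)^2]/N'$. Here $\nu(h)$ counts the tuples with $V(\hat z_J)\ne0$ on which all signs of $h$ are positive. For such a tuple, (3) applied to $\hat z_J$ gives

$$0<\langle h,z_{J,i}\rangle\le C(1+\tau_J)/m\quad\text{for every } i.$$

Put $\psi(u)=(1+m|\langle h,u\rangle|)^{-2}$. Then $\nu(h)\le C\sum_J(1+\tau_J)^{2d}\prod_i\psi(z_{J,i})$. Minkowski's inequality, conditional on $h$ and the anchors, yields

$$\mathsf E\nu^2\le C\,\mathsf E\Big[\psi(y)^2\Big(\sum_{a_j\ne y}\psi(a_j)\Big)^{2d-2}\Big].$$

Given $h$ and $y$, the summands are independent, lie in $[0,1]$, and have mean at most $C/m$. Their sum thus has bounded moments. Also $\mathsf E\psi(y)^2\le C/m$. Replacing $\hat p_J$ by $p(z_J)$ therefore costs at most $C(N'm)^{-1/2}$.

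*2) Linearization error.* Drop the index $J$, and put

$$\Delta=V(\hat z)\big(p(\hat z)-p(z)\big)-W(z)\sum_i\langle\nabla_iD(z),\hat z_i-z_i\rangle .$$

We claim that $\|\Delta\|\le C(\eta+\tau^2+\tau^{d-1})$. If $\eta$ exceeds a small constant, this follows from the bounds on $V$ and $W$. Otherwise, when $V(\hat z)\ne0$, both tuples lie in a fixed compact subset of $U$ and $D(\hat z)\in[1/m,2/m]$. Taylor expansion of $|D|^{d-1}$ in (1) gives

$$V(\hat z)\big(p(\hat z)-p(z)\big)=W(\hat z)\big(D(\hat z)-D(z)\big)+O(\eta+\tau^2+\tau^{d-1}).$$

This also holds when $V(\hat z)=0$. Replacing $W(\hat z)$ by $W(z)$ and linearizing $D$ costs $O(\tau^2)$, which proves the claim.

Let $\rho(z)=|D(z)|+\mathrm{dist}(z,\mathrm{supp}\,\zeta)$. Since $\Delta=0$ unless $m\rho(z)\le C(1+\tau)$,

$$\|\Delta\|\le C(\eta+\tau^2+\tau^{d-1})(1+\tau)^2(1+m\rho(z))^{-2}.$$

Integration over one anchor gives $\mathsf P(\rho(z)\le s)\le Cs$, so $\mathsf E(1+m\rho)^{-2}\le C/m$. By (5), $\mathsf E\|\Delta\|\le C(\epsilon/m+m\epsilon^2)$.

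*3) Averaging error.* In the remaining linear expression, the coefficient of $b_y$ is $\operatorname{avg}_JW\nabla_1D^{\mathsf T}$. If $y$ is not an anchor, the coefficient of $b_{a_j}/m$ is

$$\sum_{i\ge2}\ \operatorname*{avg}_{J:\,z_{J,i}=a_j}W\nabla_iD^{\mathsf T}.$$

Given $y$, respectively $(y,a_j)$, their means are within $O(1/m)$ of $I-yy^{\mathsf T}$ and $-k(y,a_j)$.

Each average has at least $d-2\ge2$ free anchors. Its summands have norm at most $Cm$, and this norm has mean at most $C$ over any one free anchor. Two summands with no common free anchor are independent. Pairs with overlapping but different sets of anchors form a fraction $O(1/m)$ of all pairs and have covariance $O(1)$. Pairs with the same set form a fraction $O(1/m^2)$ and have covariance $O(m)$. Each variance is therefore $O(1/m)$.

By the Cauchy–Schwarz inequality, replacing the coefficients by their limits costs $C\epsilon m^{-1/2}$. Also $|\langle y,b_y\rangle|=\|b_y\|^2/2$, so removing the projector costs $C\epsilon^2$. If $y$ is an anchor, the same argument applies with $m-1$ anchors, at a further cost of $O(\epsilon/m)$. ∎

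The corrected estimate of the target is

$$\hat x^+=\hat x-S(x)-\frac1m\sum_lG(\hat x,\hat a_l)S(a_l)+\sum_iF_i(\hat x)S(w_i).$$

Replacing $S$ by $\bar S$ costs $C\mathcal E$ in mean. Removing the hats inside $G$ and $F_i$ then costs $C\epsilon^2$. By (4), what remains of $\hat x^+-x$ is

$$\frac1m\sum_j\Big[\frac1m\sum_lG(x,a_l)k(a_l,a_j)-\int G(x,y)k(y,a_j)\,\mathrm dy\Big]b_{a_j}.$$

Each bracket has mean square $O(1/m)$. Hence

$$\mathsf E\|\hat x^+-x\|\le C\mathcal E. \tag{6}$$

### D. Induction

For a constant $L\ge1$, put $\mu=\min(M+1,N/L)$ and $r(N,M)=(N\mu)^{-1/2}$. We show by induction on $N$ that, for suitable constants $A\ge1$ and $L$, some $(N,M)$-estimator has error at most $Ar$ with probability at least $3/4$. Note that

$$r(\lfloor N/\ell\rfloor,\lfloor M/\ell\rfloor)\le2\ell\,r(N,M)\quad(\ell\le N),\qquad r(N,M)\ge1/N. \tag{7}$$

Let $\mu_0\ge8d$ be a further constant. If $\mu\le\mu_0$, the pilot-only estimator suffices, provided $A\ge C\sqrt{\mu_0}$.

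If $\mu>\mu_0$, set aside $m=\lfloor\mu/4\rfloor$ helpers as anchors. Estimate the target and each anchor using $\lfloor N/2\rfloor$ antennas and $\lfloor M/2\rfloor$ other helpers. The induction hypothesis, (7) and Lemma 1 give the moment bounds (5) with $\epsilon=4Ar$. They hold conditionally on the anchors, which are independent of these antennas and helpers. Moreover, $m\epsilon\le A/\sqrt L\le1$ if $L\ge A^2$.

Apply (6) with the remaining antennas. This gives

$$\mathsf E\|\hat x^+-x\|\le C_*r\Big(1+\frac A{\sqrt{\mu_0}}+\frac{A^2}{\sqrt L}\Big),$$

where $C_*$ does not depend on $\mu_0$, $A$ or $L$. Choose first $\mu_0$, then $A$, and then $L$ so large that the right side is at most $Ar/4$. Markov's inequality completes the induction.

A final use of Lemma 1 gives an estimator with

$$\mathsf E\|\hat x-x\|^4\le C\Big(\frac1{N^2}+\frac1{N(M+1)}\Big)^2. \tag{8}$$

This proves the third upper bound in (2).

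## Appendix B: Remaining Upper Bounds

The case $T_1<K$ is trivial. For the second line of (2), Lemma 1 shows that it suffices to achieve error $C(1/N+1/\sqrt{N+M})$ with probability $3/4$. The pilot-only estimator does this when $M\le4N$, and a constant guess does it when $N$ is bounded. In Subsections A and B we therefore assume that $N$ is large and $M>4N$.

### A. Data Estimation for $T_1=K\ge2$

The real pilot vectors $w_1,\dots,w_d$ form a basis. Estimate one helper $u$ by the pilot-only estimator on half of the antennas, and call the normalized result $w_0$.

With probability at least $0.9$, all coordinates of $u$ in this basis have modulus at least $c$, and $\|w_0-u\|\le C/\sqrt N$. Condition on such $u$ and $w_0$. The map $B$ that is diagonal in this basis and satisfies $Bu=w_0$ has $\|B-I\|\le C/\sqrt N$. Write $B[x]=Bx/\|Bx\|$.

Since $\langle h,x\rangle=\langle B^{-\mathsf T}h,Bx\rangle$, the signs at the other antennas are those of a system with antennas $B^{-\mathsf T}[h_n]$, columns $B[x_t]$, and known references $w_0,\dots,w_d$. These references lie in a fixed compact set of admissible tuples.

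Each transformed vector has density $1+O(N^{-1/2})$ on $\mathbb S$. The joint density of the other antennas and $N$ helpers therefore has second moment at most $(1+C/N)^{2N}\le C$. By (8) and the Cauchy–Schwarz inequality, the estimator of Appendix A returns, for any further column $y$, a unit vector $\tilde y$ with

$$\mathsf E\|\tilde y-B[y]\|^2\le C/N^2 .$$

It remains to estimate $B$ up to scale. For uniform $y$, let $\Psi(B)=\mathsf E\,B[y]B[y]^{\mathsf T}$. Its derivative at $I$ in a traceless direction $\Delta$ is $(\Delta+\Delta^{\mathsf T})/(d+2)$. This is nonzero for nonzero $\Delta$ diagonal in the pilot basis, because a nonzero antisymmetric matrix is not diagonalizable over $\mathbb R$. So $\Psi$ is bi-Lipschitz on a compact neighborhood of $I$ among the diagonal maps of trace $d$.

Choose $\hat B$ in this neighborhood so that $\Psi(\hat B)$ is closest to the average of $\tilde y\tilde y^{\mathsf T}$ over the unused helpers. There are at least $M/2$ of them. Then $\hat B^{-1}[\tilde x]$ has mean error at most $C(1/N+1/\sqrt M)$, and Markov's inequality finishes the argument.

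### B. Data Estimation for $K=1$

Measure phases from the first pilot. The quadrant boundaries of the antennas cut the circle into $4N$ arcs. Number them cyclically, giving the number zero to the arc containing the pilot.

The arc number of every column is observable. Indeed, each antenna reveals, modulo four, how many of its boundaries lie between the pilot and the column. These $N$ counts take at most two consecutive values, so their residues determine their sum modulo $4N$.

Estimate the phase of the target by $2\pi$ times the fraction of helpers whose arc number is positive and at most that of the target. Given the antennas, the variance is at most $C/M$. The bias modulo $2\pi$ is at most the total length of the arcs containing the pilot and the target, which has mean $O(1/N)$. This gives the required error.

### C. Channel Estimation

Let $h$ be a fixed antenna, and suppose that $N$ other antennas and $M$ data columns are available. Let $\epsilon^2$ be the data rate established above for these sizes. Using the other antennas and half of the columns as helpers, estimate $n=\lfloor\min(M/2,1/\epsilon)\rfloor$ further columns $y_j$. Their errors satisfy $\mathsf E[\|b_j\|^2\mid y_j]\le C/n^2$.

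Let $\hat h\in\mathbb S$ minimize the number of disagreements between the signs of $\langle\hat h,\hat y_j\rangle$ and the observed signs of $\langle h,y_j\rangle$. For $h$ itself, the expected number is at most

$$n\,\mathsf E\min\{1,\ Cn^{-2}\langle h,y_1\rangle^{-2}\}\le C .$$

Put $\delta=A'/n$, where $A'$ is a large constant. We may assume that $\delta$ is small, since otherwise a constant guess suffices. For each $e$ in a finite $1/8$-net of $\mathbb S\cap h^\perp$, call $j$ a *witness* if

$$\delta\le\langle h,y_j\rangle\le2\delta,\qquad\langle e,y_j\rangle\le-\tfrac12,\qquad\|b_j\|<\delta .$$

The number of indices meeting the first two conditions is binomial with mean of order $A'$. The expected number of them violating the third is $O(1/A')$. For large $A'$, with probability at least $3/4$, every $e$ has more witnesses than $h$ has disagreements.

Write a candidate as $h'=h\cos\theta+e'\sin\theta$ with $\theta\in[0,\pi]$ and $e'\in\mathbb S\cap h^\perp$. If $\theta\ge\pi/2$ or $\sin\theta\ge8\delta$, each witness of the net point nearest $e'$ satisfies

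$$\langle h',y_j\rangle\le\langle h,y_j\rangle\cos\theta-\tfrac38\sin\theta\le-\delta .$$

Each such witness is a disagreement for $h'$, so $h'$ is not a minimizer. Hence $\|\hat h-h\|\le C/n$ with probability at least $3/4$. Lemma 1 now gives $\mathsf{mse}_H\le C(\epsilon^2+1/T^2)$.

## Appendix C: Lower Bounds

### A. Counting Cells

We argue as in [4]. Reveal $\mathbf H$ and all columns except $x_T$. The outputs for $x_T$ take at most $CN^{d-1}$ values, this being a bound on the number of cells cut out by $2N$ hyperplanes through the origin. That many balls of radius $c/N$ cover at most half of $\mathbb S$. The data MSE is therefore at least $c/N^2$. In the same way, $\mathsf{mse}_H\ge c/T^2$.

### B. Deformations

We use Le Cam's two-point argument [13] in the following form. Let $\xi$ be the unknown and $O$ the observation. Suppose that a random vector $\xi'$ satisfies $\mathsf P(\|\xi-\xi'\|>2\delta)\ge1/2$, and that the laws of $(\xi,O)$ and $(\xi',O)$ are within total variation $1/4$. Every estimator then has

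$$\tfrac12\le\mathsf P(\|\hat\xi-\xi\|>\delta)+\mathsf P(\|\hat\xi-\xi'\|>\delta)\le2\,\mathsf P(\|\hat\xi-\xi\|>\delta)+\tfrac14,$$

so its MSE is at least $\delta^2/8$.

*1) $T_1<K$.* Apply $I-2uu^\dagger$ to all antennas and data, where the unit vector $u$ satisfies $u^\dagger\mathbf X_1=0$. The outputs and the prior are unchanged. Both MSEs are therefore at least $c$.

*2) $T_1=K\ge2$.* Let $B$ be the complex-linear map that multiplies the first pilot by $1+s$ and fixes the others. Replace each data vector $x$ by $B[x]$ and each antenna $h$ by $(B^{-1})^\dagger[h]$. All outputs are unchanged.

*3) $K=1\le T_1$.* Let $\theta_t$ be the pilot phases. Apply

$$\theta\mapsto\theta+s\prod_{t\le T_1}\sin^2\big(2(\theta-\theta_t)\big)$$

to the phases of all antennas and data. For small $s$, this map is increasing, commutes with the quarter turn, and fixes the pilots. It therefore preserves the quadrant of every phase difference, and hence all outputs.

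In cases 2) and 3), each vector moves by at least $cs$ with probability at least $1/2$, and its new density is $1+O(s)$. The $\chi^2$-divergence of the deformed prior from the prior is at most $(1+Cs^2)^{N+T}-1$. Taking $s=c/\sqrt{N+T}$ shows that both MSEs are at least $c/(N+T)$.

*4) Channel phase.* For any $K$ and $T_1$, multiply all $h_n$ and all data vectors by $e^{\mathsf js}$. The prior and the data outputs are unchanged. Some pilot output changes with probability at most $CNs$. Taking $s=c/N$ gives $\mathsf{mse}_H\ge c/N^2$.

Since $1/(NT)\le1/N^2+1/T^2$, all lower bounds on $\mathsf{mse}_H$ are now proved.

### C. The Term $1/(NT)$

Let $K\ge2$, and reveal all columns except $x_T$. The outputs of one antenna identify the cone $\mathcal C$ that contains $h$ among those cut out by the $2T$ hyperplanes. Let $\gamma$ be its standard Gaussian measure. Let $\sigma=\sum_t\sigma_t$ be its Gaussian surface area, where $\sigma_t$ comes from the two hyperplanes of column $t$. We first show that

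$$\mathsf E(\sigma/\gamma)^2\le CT^2. \tag{9}$$

Flip the signs of the $2T$ vectors $x_t,\mathsf jx_t$ to obtain vectors $v_i$ with $u_i=\langle h,v_i\rangle>0$. Let $g$ be the distance from the origin to their convex hull, which is the reciprocal of the condition number in [14]. There is a unit vector $e$ with $\langle e,v_i\rangle\ge g$ for all $i$. With $\varphi$ the standard Gaussian density, the divergence theorem gives

$$g\,\sigma\le\int_{\mathcal C}\langle e,y\rangle\varphi(y)\,\mathrm dy\le\sqrt d\,\gamma .$$

It thus suffices to prove $\mathsf P(g\le s)\le C(Ts)^{5/2}$ for small $Ts$.

If $g\le s$, Carathéodory's theorem gives a convex combination of at most $d+1$ vectors with $\|\sum_i\lambda_iv_i\|\le s$. Relabel so that the weights are decreasing. Then $\lambda_1\ge1/(d+1)$ and $\lambda_1\le s+d\lambda_2$, so $\lambda_2\ge c$. Also $\sum_i\lambda_iu_i\le s$, so $u_1,u_2\le Cs$. Put $\tau=\sqrt{Ts}$ and distinguish two cases.

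If $\lambda_3\ge\tau$, then $u_3\le s/\tau$. The inner products of $h$ with any three of the vectors $x_t,\mathsf jx_t$ have a bounded joint density near zero. For data columns this follows by conditioning on $h$, and for pilots it follows from genericity, using $d\ge4$ in both cases. A union bound over triples gives probability at most $C(Ts)^3/\tau$.

If $\lambda_3<\tau$, then $\|v_1+v_2\|\le C\tau$. For small $\tau$, these two vectors cannot both be pilot vectors or come from the same column. Up to sign, one of them is therefore uniform and independent of $h$ and of the other. It must lie in a cap of radius $C\tau$ and in a slab of width $Cs$, which has probability at most $Cs\tau^{d-2}$. The other vector lies in the slab with probability at most $Cs$. A union bound over pairs gives probability at most $C(Ts)^2\tau^{d-2}$.

Both bounds are at most $C(Ts)^{5/2}$, which proves (9).

Now replace $x_T$ by $e^{\mathsf js}x_T$, and let $P_s$ be the law of the outputs of one antenna given the columns. Only the facets belonging to column $T$ move, with normal speed at most $\|y\|$ at the point $y$. Since the facets are cones, $|\partial_s\gamma|\le C\sigma_T$ for almost every $s$. The prior is invariant under this rotation, and the data columns are exchangeable. The Fisher information $I_s$ of $P_s$ therefore satisfies

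$$\mathsf EI_s\le C\,\mathsf E(\sigma_T/\gamma)^2\le\frac C{T_2}\,\mathsf E(\sigma/\gamma)^2\le CT .$$

The cell probabilities are Lipschitz in $s$, so

$$\sum_o\Big(\sqrt{P_s(o)}-\sqrt{P_0(o)}\Big)^2\le\frac s4\int_0^sI_{s'}\,\mathrm ds' .$$

For $N$ independent antennas, the mean total variation distance is thus at most $Cs\sqrt{NT}$. Apply the two-point argument with $\xi=x_T$, $\xi'=e^{-\mathsf js}x_T$ and $s=c/\sqrt{NT}$. The data MSE is at least $c/(NT)$, even with the other columns revealed. This completes the proof of Proposition 1. ∎
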